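# A Tight log T / log log T Relaxation Gap for Commutative Restless Bandit Scheduling Problems with One Sensor

Claude

*Autonomous unpublished manuscript*

We determine how much of the theory of Washburn and Schneider survives when commutativity is its only hypothesis. The problems considered are finite state restless bandits with horizon $T$, one observation per step, nonnegative additive terminal rewards, and commuting observed and unobserved transition matrices. The worst ratio of Whittle's relaxation to the optimal reward lies between $(1/4-o(1))\ln T/\ln\ln T$ and $(1+o(1))\ln T/\ln\ln T$. An explicit example gives the lower bound, and an efficient randomized policy gives the upper bound. In a second example, every deterministic priority index rule, with ties broken by target number, loses a factor of at least $T^{1/6}/7$ from some initial state.

## 1. INTRODUCTION

Consider a sensor that must divide $T$ looks among $n$ targets. The state of a target follows one Markov transition matrix when the target is observed and another when it is not, and rewards add across targets. This is a restless bandit problem [13], and its dynamic program has size exponential in $n$. Practical methods therefore work with one target at a time. They either assign each target a priority index, or solve Whittle's relaxation, in which the sensor constraint need only hold on average. Our interest is in how much these methods must lose when the two matrices commute.

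Washburn and Schneider [12] proved that a strategy is optimal if the transitions commute, its decisions can be deferred, and it is optimal at the last step. They applied this result to priority index rules, and asked whether it extends to general sensor management problems. Commutativity is the only one of their three conditions that concerns the model alone. It holds when unobserved targets are frozen, when observation leaves the dynamics unchanged, and when an observation shifts a counter that also receives random increments independent of its value.

Several guarantees relative to linear programming relaxations are known. For frozen unobserved arms and a finite horizon, Gupta et al. [6] obtained a constant factor, which Ma [9] improved to $4/27$. Guha [4] obtains constant factors when restlessness is caused by delayed reports. For average reward, Guha, Munagala, and Shi [5] give a constant factor for monotone bandits and show that outside this class the gap can be of order $n$. General restless arms admit asymptotically optimal policies when the number of sensors grows in proportion to $n$ [3]. We know of no earlier guarantee for the whole commutative class with one sensor. Examples in which no index rule is optimal appear in [10] and [14].

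This paper shows that the worst relaxation gap for commutative problems has order exactly $\log T/\log\log T$. Thus the constant factors for frozen arms do not extend to commuting arms. Commutativity nevertheless helps greatly, since without it the gap can exceed $\sqrt{T/2}$. We also show that commutativity does not prevent index rules from losing a power of $T$. The question in [12] therefore has a negative answer for the commutative class, even if optimality is weakened to approximation within a polylogarithmic factor.

Our policy draws on several existing ideas. Following simulated single arm trajectories is the approach of Hong et al. [7], and the resampling step is of the kind used by Diaconis and Fill [2] to couple intertwined chains. Random thinning is standard in contention resolution [1], and the analysis of earliest due date scheduling is classical [8]. The new ingredients are the reduction of commutative problems to a queue and the due dates that control this queue.

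Section 2 states the main results, Section 3 describes the policy, and Section 4 presents the two examples. The proofs are collected in the Appendix.

## 2. MAIN BOUNDS

We use the sensor management model of [12, Section 3], with a finite state space and nonnegative rewards. Throughout, $H=\sum_{k=1}^T 1/k$, and $o(1)$ refers to $T\to\infty$.

DEFINITION 1 A **problem** consists of $n\ge2$ targets, a finite set $\mathbf X$, stochastic matrices $P$ and $Q$ on $\mathbf X$, a reward $r:\mathbf X\to[0,\infty)$, a horizon $T$, and initial states $X_i(0)$. At each time $t=0,\ldots,T-1$, the controller sees all states and observes one target $U(t)$. That target moves according to $P$ and the others according to $Q$, independently. The optimal value of $E\sum_i r(X_i(T))$ is denoted by $V$. The problem is **commutative** if $PQ=QP$.

Policies may use randomization and memory, neither of which increases $V$.

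DEFINITION 2 A **relaxed plan** gives each target its own randomized policy, which depends only on that target's history. It produces independent runs $(Y_i(t),A_i(t))$ with $Y_i(0)=X_i(0)$, where the action $A_i(t)=1$ selects $P$ and $A_i(t)=0$ selects $Q$. It must satisfy

$$\sum_i\Pr\{A_i(t)=1\}=1,\qquad 0\le t<T. \tag{1}$$

The largest value of $E\sum_i r(Y_i(T))$ over relaxed plans is denoted by $W$.

This is the finite horizon form of Whittle's relaxation. It is a linear program in the $O(n|\mathbf X|T)$ variables $\Pr\{Y_i(t)=x,A_i(t)=a\}$, and every feasible point is realized by Markov policies [11]. We therefore take plans to be Markov when convenient. The marginals of any true policy are feasible, so $V\le W$.

THEOREM 1 *Let $\Gamma(T)$ be the supremum of $W/V$ over commutative problems with horizon $T$ and $V>0$. Then*

$$\left(\frac14-o(1)\right)\frac{\ln T}{\ln\ln T}\le\Gamma(T)\le(1+o(1))\frac{\ln T}{\ln\ln T}. \tag{2}$$

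*The lower bound holds even with identical initial states, rewards in $\{0,1\}$, $n=O(\log T)$, and $|\mathbf X|=O(T^2)$.*

REMARK 1 Commutativity is needed for the upper bound, as the familiar clique example from set packing shows. Let $T=\binom n2$, and assign one time to each pair of targets. A target earns 1 if it is observed at all $n-1$ of its times. Its state records its label, the clock, and whether it has missed one of these times. Then $V=1$. A relaxed plan can serve each target completely with probability $1/2$, so $W\ge n/2>\sqrt{T/2}$.

The upper bound in (2) follows from a stronger statement.

THEOREM 2 *There are numbers $\gamma_T$, depending only on $T$, with*

$$\gamma_T\ge\frac1{4H+64}\quad\text{for all }T,\qquad \gamma_T\ge(1-o(1))\frac{\ln\ln T}{\ln T}, \tag{3}$$

*such that the following holds. For every commutative problem and relaxed plan, there is a policy satisfying*

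$$\Pr\{X_i(t)=x,\ \mathbf 1_{\{U(t)=i\}}=a\}\ge\gamma_T\Pr\{Y_i(t)=x,\ A_i(t)=a\} \tag{4}$$

*for all $i,x,a$ and $t\le T$, with the actions omitted when $t=T$. Given the marginals of the plan, the policy uses a number of arithmetic operations and random draws polynomial in $n$, $|\mathbf X|$, and $T$.*

REMARK 2 By (4), the guarantee also covers nonnegative running rewards that depend on the target, time, state, and action. The proof is unchanged if each target has its own commuting pair of matrices.

DEFINITION 3 A **priority index rule** is given by real functions $M_i(x,t)$. At time $t$ it observes the target with the largest $M_i(X_i(t),t)$, with ties going to the lowest numbered target. The functions may depend on $P,Q,r,n$, and $T$, but must serve for all initial states.

These are the rules of [12, Eq. (30)], with a specified way of breaking ties.

THEOREM 3 *For infinitely many $T$, there is a commutative model $(\mathbf X,P,Q,r,n,T)$ in which every priority index rule earns at most $7T^{-1/6}V$ from some initial state with $V>0$.*

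## 3. A POLICY FOR SENSOR MANAGEMENT PROBLEMS

Fix a Markov relaxed plan and let $S_i=\{t:A_i(t)=1\}$. We regard $s\in S_i$ as a **request** for an observation, released at time $s$. The first step is to show that a request can be served late without harm, provided the target catches up.

DEFINITION 4 A **scheduler** first admits a random set of targets, independently of the runs. At each time it serves at most one released request of an admitted target, and it serves each target's requests in order. Let $v_i(t)$ be the smaller of $t$ and the release time of the oldest request of $i$ not served before $t$, with $v_i(t)=t$ if there is no such request. The scheduler is **causal** if its decision at $t$ uses only its own random draws and the sets $S_i\cap[0,v_i(t)]$ of admitted targets.

Target $i$ is **on time** at $t$ if the following conditions hold:

- Target $i$ is admitted, and some other target is not.
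- All requests of $i$ released before $t$ are served before $t$.
- If $t\in S_i$, that request is served at $t$.

The target that is not admitted absorbs observations that no admitted target has requested.

PROPOSITION 1 *For a commutative problem and a causal scheduler, there is a policy for which the left side of (4) is at least*

$$\Pr\{Y_i(t)=x,\ A_i(t)=a,\ i\text{ is on time at }t\}.$$

It remains to construct a scheduler. The difficulty is that a target may at any moment begin requesting every remaining observation, after which it tolerates no delay. To detect this, we weight requests by how recent they are.

DEFINITION 5 Fix $\theta>0$. The **weight** of target $i$ at time $u\in\{0,\ldots,T\}$ is

$$w_i(u)=\sum_{s\in S_i,\ s<u}\frac1{u-s}. \tag{5}$$

Time $u$ is **quiet** for $i$ if $w_i(u)\le\theta$. The **due date** of $s\in S_i$ is the least integer $u>s$, possibly larger than $T$, for which

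$$\sum_{s'\in S_i,\ s'\le s}\frac1{u-s'}\le\theta. \tag{6}$$

A **burst** of $i$ is an interval $[u,u')$ in which $u\in S_i$ is quiet and $u'$ is the next quiet time. We take $u'=T+1$ if there is no next quiet time.

The scheduler has two further parameters, $\alpha\in(0,1)$ and an integer $m\ge1$. It admits each target independently with probability $\alpha$, and draws $c$ uniformly from $\{1,\ldots,m\}$.

Order the bursts of admitted targets by starting time and then by target number. In this order, give each burst a **color**, namely the least positive integer not used by an earlier burst that contains its starting time. Bursts of the same color are disjoint, and the coloring does not depend on $c$.

Call time $t$ **clear** if every admitted request due by $t$ has been served before $t$. A burst is **protected** if it has color $c$ and starts at a clear time. At time $t$, the scheduler applies the first of these rules that is possible.

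1. If $t$ lies in a protected burst of $j$ and $t\in S_j$, serve that request.
2. Among the oldest waiting requests of the admitted targets, serve one with the earliest due date.

PROPOSITION 2 *This scheduler is well defined and causal. Its parameters can be chosen as functions of $T$ so that, for every $i$ and $t\le T$,*

$$\Pr\{i\text{ is on time at }t\mid\text{the run of }i\}\ge\gamma_T, \tag{7}$$

*where $\gamma_T$ satisfies (3).*

## 4. SENSOR MANAGEMENT EXAMPLES

The first example limits every policy relative to the relaxation. The second limits index rules relative to the optimum.

### A. Dwell Matching Problem

In this problem, a target that raises an alarm needs one long dwell, followed by short corrections of random length. It earns a reward only if the total number of observations it receives is exactly right.

For large $T$, let $d$ be the largest integer such that $(4n^2+1)^d\le T$, where $n=d\lceil\ln d\rceil$. Then

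$$d=\left(\frac12+o(1)\right)\frac{\ln T}{\ln\ln T}. \tag{8}$$

Define

$$\rho=\frac1{n+d},\qquad \sigma_k=(4n^2+1)^{d-k},\qquad \tau_k=n^2\sigma_k,\qquad R_k=\sum_{j=k+1}^d\tau_j=\frac{\sigma_k-1}{4}. \tag{9}$$

The last $R_0<T$ steps are divided into phases $1,\ldots,d$. Phase $k$ has length $\tau_k$, and $R_k$ steps remain after it.

The state of a target consists of a clock that stops at $T$, an alarm flag, and a counter $z$ modulo $2T+1$. All three start at zero. The matrix $Q$ advances the clock. When the clock reaches the first time of phase $k$, it also does the following.

- If the flag is off, then with probability $\rho$ it turns the flag on and adds a demand $\tau_k$ to $z$.
- If the flag was already on, it adds a demand $\xi\sigma_k$ to $z$, where $\xi$ is uniform on $\{1,\ldots,n\}$.

The matrix $P$ applies $Q$ and then subtracts 1 from $z$. Since the demands do not depend on $z$, we have $PQ=QP$. The terminal reward is 1 if the flag is on and $z=0$, and is 0 otherwise.

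PROPOSITION 3 *In the dwell matching problem,*

$$W\ge(n-1)\left(1-(1-\rho)^d\right)\qquad\text{and}\qquad V\le1+e^{d/n}. \tag{10}$$

### B. Alerted Target Problem

In this problem, an observation may alert a target. An alerted target gives a small reward, while an unalerted one can give a large reward if it receives attention late in the horizon. A lone target should be left unalerted, whereas a crowd should be alerted. Comparing one arm in two environments is also the method of [10].

Let $h\ge2$ be an integer, and set $L=h^6$ and $T=L+h^2$. There is an absorbing **empty** state with reward zero. Every other state has a clock that stops at $T$ and an alert flag. When the clock is at least $L$, the state also has a counter $z$ modulo $h^2$.

The matrix $Q$ advances the clock, and draws $z$ uniformly when the clock reaches $L$. Let $K$ be the matrix that, in a nonempty state, turns the flag on with probability $h^{-2}$ and subtracts 1 from $z$ if $z$ is present. Set $P=QK$. The uniform distribution is invariant under shifts, so $KQ=QK$ and hence $PQ=QP$.

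The terminal reward is 1 if the flag is on, $h$ if the flag is off and $z=0$, and 0 otherwise.

PROPOSITION 4 *If $n\ge L+h^42^L$, every priority index rule earns at most $6V/h$ from some initial state with $V>0$. For rules whose index does not depend on $i$, it suffices that $n\ge h^4+1$.*

## 5. CONCLUSION

With one sensor and nonnegative rewards, commutativity alone makes the single target relaxation accurate to a factor of order $\log T/\log\log T$, and this order cannot be improved. Deterministic priority index rules cannot achieve such a guarantee from all initial states.

The leading constant in (2), the best exponent in Theorem 3, and the order of the gap for several sensors remain open. The lower bound in Theorem 1 concerns comparison with $W$. It does not exclude an efficient policy that comes within a constant factor of $V$.

## APPENDIX. PROOFS OF RESULTS

### A. Proof of Theorems 1–3

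Propositions 1 and 2 give (4). The policy needs only the powers $Q^0,\ldots,Q^T$, the draws in (12) below, and the weights, due dates, and colors of at most $nT$ requests and bursts. This proves Theorem 2.

Apply (4) to an optimal plan at $t=T$, multiply by $r(x)$, and sum over $i$ and $x$. This gives $V\ge\gamma_TW$, which is the upper bound in (2). In Proposition 3 we have $d/n\to0$, so $W\ge(1-o(1))d$ and $V\le2+o(1)$. Together with (8), this proves Theorem 1.

Finally, $T=h^6+h^2$ satisfies $T^{1/6}\le7h/6$, so Proposition 4 implies Theorem 3.

### B. Proof of Proposition 1

If every target is admitted, the policy acts arbitrarily. Otherwise, it observes the target whose request the scheduler serves, and observes a nonadmitted target when no request is served. It generates the runs of the admitted targets gradually. At decision time $t$, the run of $i$ has been generated through time $v_i=v_i(t)$, which is all that the scheduler needs.

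The **record** consists of the scheduler's draws and the parts of the runs generated so far. We maintain the following invariant. Given the record at time $t$, the true states of the admitted targets are independent, and

$$X_i(t)\sim Q^{\,t-v_i}(Y_i(v_i),\cdot). \tag{11}$$

This holds at $t=0$.

Which admitted target, if any, is observed at $t$ is determined by the record. After the true transition, the states are therefore still conditionally independent. An unobserved target has law $Q^{t-v_i+1}(Y_i(v_i),\cdot)$. By commutativity, an observed target has law

$$(Q^{\,t-v_i}P)(Y_i(v_i),\cdot)=(PQ^{\,t-v_i})(Y_i(v_i),\cdot).$$

We next describe how to extend a run by one step. Suppose its last generated state is $y$, and its last generated action selects the matrix $B\in\{P,Q\}$. Suppose also that the true state has conditional law $(BQ^j)(y,\cdot)$. Read the true state $x$, and draw the next state $y'$ of the run with probability

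$$\frac{B(y,y')\,Q^j(y',x)}{(BQ^j)(y,x)}. \tag{12}$$

The denominator is almost surely positive. Given the old record, the pair $(y',x)$ has law $B(y,y')Q^j(y',x)$. Hence $y'$ has law $B(y,\cdot)$ given the old record, and the true state has law $Q^j(y',\cdot)$ once $y'$ is added to the record. Independence from the other targets is preserved. Unless the run has reached $T$, draw its next action from the plan.

Extend the run of the served target once, with $B=P$. Then repeatedly extend, with $B=Q$, every run whose last action is 0 and whose last time is less than $t+1$. Each run stops at $v_i(t+1)$, and (11) holds at $t+1$.

Given the record, each new state or action has exactly the law prescribed by the plan. The choice of which run to extend is also determined by the record. The record therefore has the same distribution as if complete independent runs had been drawn in advance and revealed as needed.

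If $i$ is on time at $t$, then $v_i(t)=t$, so (11) gives $X_i(t)=Y_i(t)$. In that case, $i$ is observed at $t$ exactly when $A_i(t)=1$. The proposition follows.

### C. Proof of Proposition 2

We first record three facts about a single target.

(a) Due dates are nondecreasing in the release time. The requests due by $u$ form an initial segment of those released before $u$, and together they contribute at most $\theta$ to $w_i(u)$.

(b) Time $u$ is quiet exactly when every request released before $u$ is due by $u$. In particular, the requests in a burst $[u,u')$ with $u'\le T$ are due by $u'$.

(c) If $u<T$ is quiet and $u\notin S_i$, then $u+1$ is quiet. Also, a time that lies in a burst is either in $S_i$ or not quiet.

Facts (a) and (b) hold because the sum in (6) increases with $s$ and decreases with $u$. Fact (c) is immediate from Definition 5.

*Causality.* The due date of an oldest waiting request can be computed from the available information. By (a), the scheduler can therefore apply rule 2 and recognize clear times.

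Suppose $t$ is clear, and let $j$ be admitted. The scheduler knows $S_j$, and hence the quiet times of $j$, through $v_j(t)$. If $v_j(t)<t$, the request at $v_j(t)$ is due after $t$. By (b), no time in $(v_j(t),t]$ is then quiet. Thus the scheduler knows all bursts through time $t$ and can compute their colors.

A protected burst starts at a time that is both clear and quiet for its owner. By (b), the owner has no older waiting request. Protected bursts are disjoint, so rule 1 serves each request in the burst as it is released. The owner consequently never falls behind during the burst, and the scheduler recognizes the end of the burst when it occurs. Hence the scheduler is well defined and causal.

*A sufficient condition for being on time.* Fix the run of $i$, and condition on $i$ being admitted. Let $u\le t$ be its last quiet time up to $t$, which exists because 0 is quiet. Consider the following events, none of which depends on $c$.

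- $G_1$: Some target is not admitted.
- $G_2$: For each $\ell=1,\ldots,u$, at most $\ell$ admitted requests are both released in $[u-\ell,u)$ and due by $u$.
- $G_3$: At most $m-1$ admitted targets other than $i$ have a burst containing $u$.

Suppose all three hold. If $u\in S_i$, let $c_0$ be the color of the burst of $i$ starting at $u$. Otherwise, let $c_0$ be the least color not used by a burst containing $u$. In either case, $G_3$ gives $c_0\le m$, and no burst of color $c_0$ that starts before $u$ contains $u$. We claim that $i$ is on time at $t$ if $c=c_0$.

When $c=c_0$, every protected burst starting before $u$ ends by $u$, so by (b) its requests are due by $u$. Thus, at any time before $u$ when a request due by $u$ is waiting, the scheduler serves a request due by $u$.

Suppose that $u$ is not clear. Let $[u-\ell,u)$ be the longest interval ending at $u$ in which a request due by $u$ is served at every step. Then $\ell\ge1$. Either $u-\ell=0$, or no request due by $u$ was waiting at time $u-\ell-1$. Hence the $\ell$ requests served in this interval, and one more that is due by $u$ but unserved, were all released in the interval. This contradicts $G_2$.

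Therefore $u$ is clear, and all requests of $i$ released before $u$ are served before $u$. If $u\notin S_i$, then $u=t$ by (c), and $i$ is on time. If $u\in S_i$, the burst starting at $u$ is protected and contains $t$, so again $i$ is on time. This proves the claim. The probability in (7) is consequently at least

$$\frac\alpha m\left(1-\Pr(G_1^c)-\Pr(G_2^c)-\Pr(G_3^c)\right). \tag{13}$$

*Bounds on the failure probabilities.* Since $n\ge2$, we have $\Pr(G_1^c)\le\alpha$.

Suppose $G_2$ fails for some $\ell$. Let $N_j$ be the number of counted requests that belong to target $j$, so that $N=\sum_jN_j\ge\ell+1$. These $N_j$ requests lie at distinct distances from $u$, all at most $\ell$. By (a),

$$\theta\ge\sum_{k=\ell-N_j+1}^{\ell}\frac1k\ge\ln\frac{\ell+1}{\ell+1-N_j}.$$

Thus $N-N_j\ge e^{-\theta}(\ell+1)$ for every $j$. Summing over ordered pairs of targets gives

$$\sum_{j\ne j'}N_jN_{j'}=\sum_jN_j(N-N_j)\ge e^{-\theta}\ell^2. \tag{14}$$

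Define

$$\Xi=\sum_{\substack{j\ne j'\\ \text{both admitted}}}\ \sum_{\substack{s\in S_j,\ s'\in S_{j'}\\ s,s'<u}}\frac1{\max(u-s,\,u-s')^2}.$$

By (14), failure of $G_2$ implies $\Xi\ge e^{-\theta}$. To bound the mean of $\Xi$, note that

$$\sum_{a,b=1}^T\frac1{\max(a,b)^2}\le2H,\qquad \sum_{b\ge1}\frac1{\max(a,b)^2}\le\frac2a.$$

By independence and (1), the pairs not involving $i$ contribute at most $2\alpha^2H$ to $E\Xi$. The pairs involving $i$ contribute at most $4\alpha w_i(u)\le4\alpha\theta$. Markov's inequality gives

$$\Pr(G_2^c)\le e^\theta\left(2\alpha^2H+4\alpha\theta\right). \tag{15}$$

The number counted in $G_3$ is a sum of independent indicators. Equation (1) gives $\sum_j\Pr\{u\in S_j\}\le1$ and $\sum_jEw_j(u)\le H$, where the sums are over $j\ne i$. By (c) and Markov's inequality, its mean is at most

$$\mu=\alpha(1+H/\theta). \tag{16}$$

*Choice of parameters.* For any $T$, take $m=1$, $\theta=1$, and $\alpha=1/(2H+32)$. Then $\Pr(G_3^c)\le\mu$ and $2\alpha H\le1$. The three failure probabilities sum to at most $\alpha(H+2+5e)\le1/2$. Hence (13) is at least $1/(4H+64)$.

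For large $T$, take instead

$$m=\lceil\ln H\rceil,\qquad \theta=\ln H-5\ln\ln H,\qquad \alpha=\frac{m-m^{2/3}}{1+H/\theta}.$$

Then $\alpha=O((\ln H)^2/H)$ and $e^\theta=H/(\ln H)^5$, so (15) is $O(1/\ln H)$. Also $\mu=m-m^{2/3}$, so Chebyshev's inequality gives $\Pr(G_3^c)\le m^{-1/3}$. Therefore (13) is at least

$$(1-o(1))\frac\theta H=(1-o(1))\frac{\ln\ln T}{\ln T}.$$

Using the better of the two choices proves the proposition.

### D. Proof of Proposition 3

The total demand of a target minus its number of observations lies in $[-T,T]$. We may therefore treat the counter as an integer.

*The relaxed plan.* Divide phase $k$ into $n$ slots of length $n\sigma_k$. Observe target $i<n$ throughout the phase in which its alarm occurs. In each later phase, meet its demand at the start of slot $i$. The target then earns 1 whenever it has an alarm, which happens with probability $1-(1-\rho)^d$.

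At any time, the expected number of long dwells in progress is at most $n\rho$. The owner of the current slot has had an earlier alarm with probability at most $d\rho$. The expected number of observations is thus at most $(n+d)\rho=1$. Observe target $n$ with the probability needed for equality in (1). This proves the bound on $W$.

*The optimal value.* Fix any policy. Call a target a **gambler** if, for some $k$, it has no alarm before phase $k$ but is observed more than $R_k$ times before phase $k$. Whether $k$ is the first such phase is determined before the random draws for phase $k$. If the alarm does not occur in that phase, the target's total demand is at most $R_k$, and it cannot earn a reward. Gamblers therefore earn at most $n\rho\le1$ in total expectation.

Let $z_i^k$ be the demand of $i$ through phase $k$, minus its observations through that phase. Call $i$ **viable** after phase $k$ if $|z_i^k|\le R_k$. Since $|z_i^k-z_i^{k-1}|\le\tau_k$, viability after phase $k$ implies viability after phase $k-1$. Let $Z_k$ count the targets that have had an alarm by phase $k$, are not gamblers, and are viable after phase $k$. Then $Z_0=0$, and $Z_d$ is the reward of the nongamblers.

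If no target counted in $Z_k$ has its alarm in phase $k$, then $Z_k\le Z_{k-1}$. Suppose instead that one does. It was observed at most $R_k$ times before the phase, so it receives at least $\tau_k-2R_k$ observations during the phase. All other targets together receive at most $2R_k$. Because $\tau_k>4R_k$, there is only one such target.

In this case, a target $j$ counted in $Z_{k-1}$ remains viable only if its draw $\xi_j$ satisfies

$$-R_k\le z_j^{k-1}+\xi_j\sigma_k\le3R_k. \tag{17}$$

Since $\sigma_k=4R_k+1$, at most one of the $n$ values of $\xi_j$ satisfies (17).

In either case, let $C_k$ be the number of targets counted in $Z_{k-1}$ that satisfy (17). These candidate targets and their values $z_j^{k-1}$ are determined before the draws for phase $k$, so $EC_k\le EZ_{k-1}/n$. We have shown that

$$\max(Z_k,1)\le\max(Z_{k-1},1)+C_k.$$

Taking expectations and iterating gives $EZ_d\le(1+1/n)^d\le e^{d/n}$. Adding the reward of the gamblers proves (10).

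### E. Proof of Proposition 4

Fix an index rule. For $t<L$, let $j_t$ be the target it would observe if all targets were empty. For each target $i$ that is not one of the $j_t$, let $E_i$ be the set of times $t<L$ at which $i$, unalerted and with clock $t$, outranks the empty target $j_t$.

There are at most $2^L$ possible sets, so some $h^4$ targets share the same set $E$. If the index does not depend on $i$, then $j_t=1$ for all $t$ and all other targets share one set. A **live** target starts unalerted with clock zero. Only members of the chosen group will be live, and all other targets will start empty.

First, suppose $|E|\ge h^2\ln h$. Make one member of the group live. While unalerted, it is observed at every time in $E$. It therefore stays unalerted with probability at most $(1-h^{-2})^{|E|}\le1/h$, and the rule earns at most 2.

Another policy observes empty targets until time $L$, observes the live target until its counter is zero, and then returns to the empty targets. This takes at most $h^2-1$ observations of the live target, so

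$$V\ge h(1-h^{-2})^{h^2-1}\ge h/e.$$

The rule thus earns at most $2eV/h\le6V/h$.

Now suppose $|E|<h^2\ln h$. Make all $h^4$ members of the group live. Before time $L$, an unalerted live target can be observed only at times in $E$. The expected number alerted by time $T$ is therefore at most $(|E|+h^2)/h^2\le1+\ln h$.

A target finishes with $z=0$ only if its counter is zero at time $L$ or it is observed in the last $h^2$ steps. The expected number of such targets is at most $h^4/h^2+h^2=2h^2$. Hence the rule earns at most

$$1+\ln h+2h^3\le3h^3.$$

Observing each live target $h^2$ times during the first $L$ steps gives $V\ge h^4(1-1/e)\ge h^4/2$. The rule again earns at most $6V/h$, which completes the proof.

## REFERENCES

[1] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, **43**, 6 (2014), 1831–1879.

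[2] P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Annals of Probability*, **18**, 4 (1990), 1483–1522.

[3] N. Gast, B. Gaujal and C. Yan. LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

[4] S. Guha. Planned restlessness: Delayed meta bandits with budgets. arXiv:2610.38955, 2026.

[5] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, **58**, 1 (2010).

[6] A. Gupta, R. Krishnaswamy, M. Molinaro and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2011.

[7] Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In *Advances in Neural Information Processing Systems*, 2023.

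[8] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, **21** (1974), 177–185.

[9] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, **43**, 3 (2018), 789–812.

[10] R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. arXiv:1209.2693.

[11] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[12] R. B. Washburn and M. K. Schneider. Optimal policies for a class of restless multiarmed bandit scheduling problems with applications to sensor management. *Journal of Advances in Information Fusion*, **3** (2008).

[13] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, **25A** (1988), 287–298.

[14] Z. Yu, Y. Xu and L. Tong. Deadline scheduling as restless bandits. arXiv:1610.00399.
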